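# A Factor-2 Barrier for Min-Sum k-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Sum $k$-Clustering asks to split a finite metric space into $k$ clusters so that the total distance between points of the same cluster is minimum. Anand, Charikar, Gao, Grandoni, Lee, Sharma and van Wijland recently obtained a constant approximation. They combine a Lagrangian multiplier preserving (LMP) algorithm with a bipoint rounding algorithm that loses a factor 108. The best known hardness factor is 1.415.

We show that neither the final ratio nor the factor of either ingredient can be brought below 2. Assuming Almost-ETH, there is no polynomial-time $(2-\varepsilon)$-approximation or LMP $(2-\varepsilon)$-approximation, even when all distances are 1 or 2. Under this hypothesis the problem is therefore strictly harder to approximate than $k$-Median.

For bipoint rounding, the lower bound of 2 is unconditional. We complement it with a deterministic rounding of factor $\min\{4,2+32\alpha\}$, where $\alpha$ is the weight of the solution with fewer clusters. The lower bound is thus tight as $\alpha\to0$.

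## 1 Introduction

An instance of *min-sum $k$-clustering* consists of a set $D$ of $n$ clients, a metric $d$ on $D$, and an integer $k$. Clients may be co-located. A cluster $S\subseteq D$ has $\mathsf{cost}(S)=\sum_{u,v\in S}d(u,v)$, summed over ordered pairs. We seek a partition of $D$ into at most $k$ clusters of minimum total cost, and denote this minimum by $\mathsf{opt}$. In *min-sum $(k,z)$-clustering*, $d(u,v)$ is replaced by $d(u,v)^z$.

For a long time only polylogarithmic approximations were known [BCR01; BFSS19]. Anand et al. [ACG+26] recently achieved the ratio $2.16\times10^9+\varepsilon$, and announced a constant ratio for every fixed $z$. Their ratio is the product of an LMP factor $2\times10^7$ and a bipoint rounding factor 108.

On the negative side, the problem is APX-hard [GI03]. Cohen-Addad, Karthik and Lee [CKL21] proved NP-hardness of the factor 1.415 under randomized reductions. This is below the threshold $1+2/e$ of $k$-Median, a problem that now has algorithms with ratio less than 2 [BCF+26] and even $1+2/e+\varepsilon$ [Ope26]. Since the Lagrangian method is now known to apply to both problems, one may ask:

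*Can Min-Sum $k$-Clustering be approximated as well as $k$-Median?*

We show that it cannot, assuming *Almost-ETH* [Man26]. This hypothesis says that for no $\delta>0$ can 3SAT with $m$ clauses be solved in time $O(2^{m^{1-\delta}})$. It is not affected by the recent refutation of ETH (see [Man26]).

**Theorem 1.** *Assume Almost-ETH and fix $\varepsilon>0$. There is no polynomial-time $(2-\varepsilon)$-approximation for min-sum $k$-clustering, even if all distances between distinct clients are 1 or 2.*

*More generally, fix $z\ge1$ and $\beta\ge1$. On such instances, no polynomial-time algorithm always finds at most $\beta k$ clusters whose $(k,z)$-objective is at most $2^z/\beta-\varepsilon$ times the optimum for $k$ clusters.*

For these metrics and $\beta=1$ the bound is tight. Any partition into $k$ parts of nearly equal size minimizes the number of pairs inside clusters, so it is a $2^z$-approximation. Thus no efficient algorithm has a better constant guarantee than one that ignores the distances.

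We also prove lower bounds of 2 for each of the two ingredients of [ACG+26], and give algorithms for general metrics that attain the constant 2 in two limiting regimes. These results are stated in Section 2.

### 1.1 Further Related Work

The framework of LMP algorithms and bipoint rounding is due to Jain and Vazirani [JV01]. For $k$-Median, a star shows that bipoint rounding with exactly $k$ centers must lose a factor 2 [JMS02]. Lower bounds that allow a few extra centers appear in [GPST23].

When $k$ is a parameter, min-sum clustering has an FPT approximation scheme [KLR+26], and appears to be easier than $k$-Median. Theorem 1 gives the opposite comparison in polynomial time.

Our reduction starts from Manurangsi's hardness of Densest Subgraph [Man26]. Encoding a *single* dense subgraph by distances 1 and 2 is a known idea, used for instance for max-sum dispersion [BJLY17]. Turning one clique into a clique cover by translations goes back to the coloring reductions of Lund and Yannakakis [LY94] and Khanna, Linial and Safra [KLS00]. An average-case connection between planted cliques and planted clique partitions is studied in [KVWX23].

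### 1.2 Challenges in reaching the factor 2

**Obstacle 1: every client must be clustered.** A hard instance of Densest Subgraph hides one clique, which holds a negligible fraction of the vertices. We need a graph that is *partitioned* into cliques. Disjoint copies do not help, and overlapping copies may create new dense sets. The coloring reductions exclude new cliques, but we must exclude every large set of constant density.

**Obstacle 2: the $k$-Median example has no gap.** Take $k+1$ equidistant points. The solution with one cluster pays for quadratically many pairs, so the bipoint is more expensive than merging two points. A gap for min-sum has to come from a different mechanism.

## 2 Overview of Our Approach

We write $d(u,S)=\sum_{v\in S}d(u,v)$ and $d(S,T)=\sum_{u\in S}d(u,T)$. For a graph $G$, let $e_G(C)$ be the number of *ordered* adjacent pairs in the vertex set $C$.

### 2.1 The hardness results

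We place many copies of a hard graph $G$ on a common vertex set, one for each element of a finite group. If $G$ has a suitable clique, its translates partition the vertex set. We choose a non-abelian group without short relations, so that every 4-cycle stays inside one copy. A dense set has many 4-cycles, and it must then contain a dense part of a single copy.

This proves Theorem 1 and the following bound. An *LMP $\Lambda$-approximation* receives an instance and a price $f>0$, and returns a partition $\mathcal S$ with $f|\mathcal S|+\mathsf{cost}(\mathcal S)\le fk+\Lambda\cdot\mathsf{opt}$.

**Theorem 2.** *Assuming Almost-ETH, there is no polynomial-time LMP $\Lambda$-approximation for any constant $\Lambda<2$.*

Theorems 1 and 2 extend to randomized algorithms under the randomized form of the hypothesis. For $z=1$ and large $\beta$, the bound $2/\beta$ is asymptotically attained in every metric.

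**Theorem 3.** *For every fixed $\beta\ge3$, a randomized polynomial-time algorithm finds at most $\beta k$ clusters of expected cost at most $(2/\beta+O(1/\beta^2))\cdot\mathsf{opt}$.*

### 2.2 Bipoint rounding

A *bipoint* consists of partitions $\mathcal S_1,\mathcal S_2$ of $D$ with $k_1\le k<k_2$ clusters. We write

$$\alpha=\frac{k_2-k}{k_2-k_1},\qquad c_i=\mathsf{cost}(\mathcal S_i),\qquad \mathsf{bip}=\alpha c_1+(1-\alpha)c_2 .$$

Theorem 3 of [ACG+26] finds $k$ clusters of expected cost at most $108\cdot\mathsf{bip}$. We show that the factor on $\alpha c_1$ cannot be less than 2, however much we are willing to pay on $c_2$.

**Theorem 4.** *For every $a<2$ and $b\ge0$, there is an ultrametric instance with a bipoint such that $\mathsf{opt}>a\cdot\alpha c_1+b\cdot c_2$. Moreover, $\alpha$ can be made arbitrarily small.*

A bipoint is a feasible solution of value $\mathsf{bip}$ to the relaxation (MinSum-LP) of [ACG+26]. So that relaxation has integrality gap at least 2.

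The example is built on a difficulty emphasized in [ACG+26]: a client that is cheap in a small cluster can be very expensive in a large cluster at the same place. Whenever we close a cluster, one of its clients cannot follow the others and needs a new cluster. Saving one cluster therefore requires closing two.

The factor 2 on $\alpha c_1$ is the correct one.

**Theorem 5.** *Given a bipoint and a rational $M\ge1$, a deterministic polynomial-time algorithm finds at most $k$ clusters of cost at most*

$$c_2+(2\alpha-\alpha^2)\Big[\Big(1+\frac4M\Big)c_1+(2M+1)c_2\Big].\tag{1}$$

*Consequently, each of the following bounds can be achieved in deterministic polynomial time:*

1. *$(2+\varepsilon)\,\alpha c_1+(1+34\alpha/\varepsilon)\,c_2$, for any rational $\varepsilon\in(0,1]$;*
2. *$\min\{4,\,2+32\alpha\}\cdot\mathsf{bip}$.*

We take two ideas from [ACG+26]: classify each client by comparing the sizes of its two clusters, and choose backup clusters through random clients. We skew the comparison by the factor $M$, and observe that the backup links in both directions form one forest. Rounding then amounts to choosing a vertex cover of that forest. An elementary lemma on forests takes the place of their Erdős–Ko–Rado-type argument.

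Two gaps remain open. We do not give a $(2+\varepsilon)$-approximation with $k$ clusters in general metrics, and we only locate the best bipoint factor over all $\alpha$ in the interval $[2,4]$.

### 2.3 Organization of the paper

Section 3 proves Theorems 1 and 2. Sections 4 and 5 prove Theorems 4 and 5. Theorem 3 is proved in Appendix A.

## 3 Hardness of Approximation

### 3.1 The starting point

We use the following known result.

**Theorem 6** ([Din07]; [Man26, Theorems 6 and 7]). *Fix $\gamma>0$ and $s_0\ge 2$. In deterministic time $2^{m^{3/4}\operatorname{polylog}m}$, a 3SAT formula with $m$ clauses can be transformed into a graph $G$ with a vertex partition $V_1,\dots,V_s$, where $s\ge s_0$, such that:*

- *if the formula is satisfiable, $G$ has a clique with one vertex in each $V_i$;*
- *otherwise, $e_G(W)\le\gamma s(s-1)$ for every set $W$ of $s$ vertices.*

We explain how to read this form from the source. Dinur's PCP gives a gap formula with $r\le m\operatorname{polylog}m$ variables and bounded occurrences. By taking disjoint copies we may assume that $r$ exceeds any given constant. The vertices of Manurangsi's graph are the assignments to $\ell$-subsets of the variables. Grouping them by subset gives $s=\binom r\ell$ classes, and a satisfying assignment gives a clique that meets every class. In the unsatisfiable case, every $s$-vertex subgraph has density at most $2^{-\delta\ell^4/r^3}$, for a constant $\delta>0$ and every $\ell\in[r^{3/4}/\delta,r/2]$. We take $\ell=\lceil r^{3/4}\log r\rceil$.

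In the unsatisfiable case, every vertex set $W$ satisfies

$$e_G(W)\le\gamma\max\{|W|,s\}^2.\tag{2}$$

For $|W|<s$, extend $W$ to $s$ vertices. For $|W|>s$, average over its $s$-subsets.

### 3.2 A group without short relations

The next lemma is the standard large-girth construction of Margulis [Mar82].

**Lemma 7.** *Given $\nu$, one can construct in time $\operatorname{poly}(\nu)$ a finite group $\Gamma$ of order $\operatorname{poly}(\nu)$ and elements $g_1,\dots,g_\nu$ with the following property. If $1\le r\le4$ and consecutive terms of $u_1,v_1,\dots,u_r,v_r$ are distinct, then*

$$g_{u_1}g_{v_1}^{-1}\cdots g_{u_r}g_{v_r}^{-1}\ne1 .$$

*Proof.* By Sanov's theorem [San47], the matrices $A=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $B=\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free subgroup of $SL_2(\mathbb Z)$. Let $g_v=A^vBA^{-v}$. The product in the statement equals

$$A^{u_1}BA^{v_1-u_1}B^{-1}A^{u_2-v_1}B\cdots B^{-1}A^{-v_r}.$$

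This is a nonempty reduced word, so it is not the identity.

Each $g_v^{\pm1}$ has maximum absolute row sum at most $3(2\nu+1)^2\le27\nu^2$. The entries of the product are therefore at most $(27\nu^2)^8$ in absolute value. Hence the product differs from the identity modulo $q=(27\nu^2)^8+2$. Take $\Gamma=SL_2(\mathbb Z/q\mathbb Z)$, which has at most $q^4$ elements. ∎

### 3.3 From one clique to a partition into cliques

Let $G$ be the graph of Theorem 6, with vertex set $\{1,\dots,\nu\}$, and apply Lemma 7. We define a graph $H$ on $\{1,\dots,s\}\times\Gamma$. For $x\in\Gamma$, let

$$\iota_x(v)=(i,\,xg_v)\qquad\text{for }v\in V_i .$$

The elements $g_v$ are distinct, by the case $r=1$ of Lemma 7, so $\iota_x$ is injective. Let $G_x$ be the image of $G$ under $\iota_x$, which we call a *copy*. The edges of $H$ are the edges of all copies. Put $k=|\Gamma|$, so that $H$ has $n=ks$ vertices.

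**Lemma 8.** *If the formula is satisfiable, the vertices of $H$ can be partitioned into $k$ cliques of size $s$.*

*Proof.* Let $K=\{v_1,\dots,v_s\}$ be a clique with $v_i\in V_i$. Each $\iota_x(K)$ is a clique of $H$. The vertex $(i,y)$ lies in $\iota_x(K)$ exactly when $x=yg_{v_i}^{-1}$. ∎

**Lemma 9.** *Two distinct vertices of $H$ lie in at most one common copy. The four edges of any 4-cycle of $H$ belong to the same copy.*

*Proof.* Consider the bipartite incidence graph between the vertices of $H$ and the indices $x\in\Gamma$ of the copies. Suppose it has a cycle $x_1,y_1,\dots,x_r,y_r$ with $2\le r\le4$. With indices modulo $r$, write

$$y_j=\iota_{x_j}(u_j)=\iota_{x_{j+1}}(v_j).$$

Then $x_{j+1}=x_jg_{u_j}g_{v_j}^{-1}$. We have $u_j\ne v_j$ because $x_j\ne x_{j+1}$, and $v_j\ne u_{j+1}$ because $y_j\ne y_{j+1}$. Going around the cycle gives $g_{u_1}g_{v_1}^{-1}\cdots g_{u_r}g_{v_r}^{-1}=1$, contrary to Lemma 7.

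So the incidence graph has no cycle of length at most 8. This gives the first claim. In particular, each edge of $H$ belongs to a unique copy.

A 4-cycle of $H$ gives a closed walk of length 8 in the incidence graph, alternating between its four vertices and the copies of its four edges. The edges of this walk form a tree. In a closed walk on a tree, a vertex that is visited only once is left along the edge by which it was entered. Hence consecutive edges of the 4-cycle belong to the same copy. ∎

**Lemma 10.** *For every $\eta\in(0,1)$, the constants $\gamma$ and $s_0\ge1/\eta$ can be chosen so that the following holds. If the formula is unsatisfiable, then $e_H(C)\le\eta\max\{|C|,s\}^2$ for every vertex set $C$.*

*Proof.* Choose $\theta\le\eta^2/8$ with $1/\theta$ a positive integer. Let $\gamma=\theta\eta/4$ and $s_0>2/\theta^2$. Fix $C$ and put $\mu=\max\{|C|,s\}$. Call a copy *heavy* if it contains at least $\theta\mu$ vertices of $C$.

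There are fewer than $2/\theta$ heavy copies. Indeed, two copies share at most one vertex, so $2/\theta$ heavy copies would cover at least $2\mu-2/\theta^2>\mu$ vertices of $C$. By (2), the heavy copies contribute at most $(2/\theta)\gamma\mu^2=\eta\mu^2/2$ to $e_H(C)$.

Let $J$ be the graph on $C$ formed by the edges of the other copies. Suppose that distinct $y,y'\in C$ have at least two common neighbors in $J$. Any two such neighbors form a 4-cycle with $y$ and $y'$. By Lemma 9, all these neighbors lie in the unique copy containing $y$ and $y'$, and this copy is not heavy.

Since $\theta\mu\ge1$, any two distinct vertices thus have at most $\theta\mu$ common neighbors in $J$. Counting walks of length two gives

$$\sum_{y\in C}\deg_J(y)^2\le\theta\mu^3+\mu^2\le2\theta\mu^3 .$$

By Cauchy–Schwarz, $e_J(C)=\sum_y\deg_J(y)\le\sqrt{2\theta}\,\mu^2\le\eta\mu^2/2$. Adding the two contributions proves the lemma. ∎

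### 3.4 Putting things together

The clients are the vertices of $H$. Adjacent clients are at distance 1, and other distinct clients are at distance 2. Write $\mathsf{cost}_z$ for the cost with $z$-th powers.

If the formula is satisfiable, Lemma 8 gives $k$ clusters of total $\mathsf{cost}_z$ at most $ks^2$. If it is unsatisfiable, Lemma 10 shows that every cluster $C$ has

$$\mathsf{cost}_z(C)\ge2^z\big(|C|^2-|C|-e_H(C)\big)\ge2^z\big((1-\eta)|C|^2-|C|-\eta s^2\big).\tag{3}$$

*Proof of Theorem 1.* A partition into at most $\beta k$ clusters has $\sum_C|C|^2\ge ks^2/\beta$ and $\sum_C|C|=ks\le\eta ks^2$. In the unsatisfiable case, (3) bounds its cost from below by

$$2^z\Big(\frac{1-\eta}{\beta}-\eta-\eta\beta\Big)ks^2 .$$

For small enough $\eta$ this exceeds $(2^z/\beta-\varepsilon/2)\,ks^2$. An algorithm as in the theorem would therefore distinguish the two cases. Since $n\le2^{m^{3/4}\operatorname{polylog}m}$, it would solve 3SAT in time $2^{m^{3/4}\operatorname{polylog}m}$, contradicting Almost-ETH. ∎

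*Proof of Theorem 2.* Take $z=1$ and $f=2s^2$. In the satisfiable case, the algorithm returns $\mathcal S$ with $f|\mathcal S|+\mathsf{cost}(\mathcal S)\le(2+\Lambda)ks^2$. In the unsatisfiable case, (3) gives for every cluster

$$f+\mathsf{cost}(C)\ge2(1-\eta)(|C|^2+s^2)-2|C|\ge(4-6\eta)\,s|C| .$$

Every partition then has $f|\mathcal S|+\mathsf{cost}(\mathcal S)\ge(4-6\eta)ks^2$. The two cases are distinguished once $6\eta<2-\Lambda$. ∎

**Remark 11.** Both proofs only need that 3SAT has no algorithm with running time $2^{m^{3/4}\operatorname{polylog}m}$. Under Almost-ETH they also exclude running time $n^{O(\log^cn)}$ for every $c<1/3$. We do not prove NP-hardness. Indeed, the gap problem of Theorem 6 can be solved in quasi-polynomial time [FS97].

## 4 A Lower Bound for Bipoint Rounding

*Proof of Theorem 4.* Fix integers $r\ge2$ and $L\ge2$. The instance has $r$ gadgets. Gadget $i$ consists of three locations: a set $H_i$ of $L^4$ co-located clients, a set $T_i$ of $L^2$ co-located clients, and a single client $u_i$.

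The table gives the distances, which form an ultrametric. It also gives the cost incurred when two whole locations share a cluster.

| Locations | Distance | Cost |
|---|---|---|
| $H_i$ and $T_i$ | $L^{-6}$ | $2$ |
| $T_i$ and $u_i$ | $L^{-3}$ | $2/L$ |
| $H_i$ and $u_i$ | $L^{-3}$ | $2L$ |
| $u_i$ and $u_j$, for $i\ne j$ | $L^{-1}$ | $2/L$ |
| any other pair from different gadgets | $L^{-1}$ | at least $2L$ |

Let $\mathcal S_1$ consist of the clusters $H_i\cup T_i$ and the cluster $\{u_1,\dots,u_r\}$. Let $\mathcal S_2$ consist of the clusters $H_i$ and $T_i\cup\{u_i\}$. Thus $k_1=r+1$ and $k_2=2r$. With $k=2r-1$ we have

$$\alpha=\frac1{r-1},\qquad c_1=2r+\frac{r(r-1)}L,\qquad c_2=\frac{2r}L .$$

We claim that $\mathsf{opt}\ge4$. First, some optimal solution keeps every location whole. To see this, fix the clusters of all clients outside one location. The cost is then linear in the numbers of clients that this location sends to each cluster, so we may send all of them to the cheapest one. We do this for each location in turn.

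Suppose that such a solution costs less than 4, and note that $2L\ge4$. Among the $2r$ locations $H_j,T_j$, only pairs of the form $H_i,T_i$ can share a cluster, and at most one pair does. There are at most $2r-1$ clusters. Hence exactly one pair $H_i,T_i$ shares a cluster, and every cluster contains one of these $2r$ locations.

The cluster of $u_i$ therefore contains $H_i$, or contains $H_j$ or $T_j$ for some $j\ne i$. It costs at least $2L$, a contradiction. This proves the claim.

As $L\to\infty$, the quantity $a\cdot\alpha c_1+b\cdot c_2$ tends to $2ar/(r-1)$. This is less than 4 for all large $r$. ∎

The final inequality is strict, so it survives if co-located clients are placed at a sufficiently small positive distance.

## 5 Bipoint Rounding on a Forest

### 5.1 A lemma on forests

Consider a forest with bipartition $(\mathcal L,\mathcal R)$ and weights $w\ge0$ on $\mathcal R$. Let $W=w(\mathcal R)$ and $\Delta=|\mathcal R|-|\mathcal L|$. The *surplus* of $X\subseteq\mathcal R$ is $|X|-|N(X)|$, where $N(X)$ is the set of neighbors of $X$.

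**Lemma 12.** *If $\Delta\ge1$, one can find in polynomial time a set of surplus at least 1 and weight at most $2W/(\Delta+1)$.*

*Proof.* We use induction on the number of vertices. If $\Delta=1$, take $X=\mathcal R$. Otherwise we apply one of three rules.

1. *Some $p\in\mathcal L$ has degree at most 1.* Delete $p$ and its neighbor, if it has one, and recurse. The remaining vertices of $\mathcal R$ keep their neighborhoods, $\Delta$ does not decrease, and $W$ does not increase.

2. *Some $p\in\mathcal L$ has exactly two neighbors $q,q'$, and $q$ is a leaf.* Delete $p$ and $q$, add $w(q)$ to $w(q')$, and recurse. Both $\Delta$ and $W$ are unchanged. If the returned set contains $q'$, add $q$ to it. The resulting set has the same weight and surplus in the original forest.

3. *Some $q\in\mathcal R$ is isolated, or two leaves $q,q'\in\mathcal R$ with $w(q)\ge w(q')$ have the same neighbor.* Then $\{q\}$, respectively $\{q,q'\}$, has surplus 1 and weight at most $2w(q)$. Return this set if $w(q)\le W/(\Delta+1)$. Otherwise delete $q$ and recurse. The result has weight at most $2(W-w(q))/\Delta\le2W/(\Delta+1)$.

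Some rule always applies. Suppose that rule 1 does not, and that no vertex is isolated. Root a component at a vertex of $\mathcal L$ and take a deepest vertex $q$. It is a leaf, so $q\in\mathcal R$, and all children of its parent $p$ are leaves. If $p$ has at least two children, rule 3 applies. Otherwise $p$ has degree 2, and rule 2 applies. ∎

**Corollary 13.** *Let $1\le t\le\Delta$ be an integer and $\alpha=t/\Delta$. One can find in polynomial time a set of surplus $t$ and weight at most $(2\alpha-\alpha^2)W$.*

*Proof.* Removing one element from a set lowers its surplus by at most 1. So the set of Lemma 12 can be trimmed to a set $X$ of surplus exactly 1. Delete $X\cup N(X)$, which lowers $\Delta$ by 1, and repeat for $t$ rounds in total.

The union of the chosen sets has surplus $t$ in the original forest. The weight not chosen is at least

$$W\prod_{j=0}^{t-1}\frac{\Delta-j-1}{\Delta-j+1}=W\,\frac{(\Delta-t)(\Delta-t+1)}{\Delta(\Delta+1)}\ge(1-\alpha)^2W.\qquad∎$$

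### 5.2 The rounding algorithm

Let $P(u)\in\mathcal S_1$ and $Q(u)\in\mathcal S_2$ be the clusters containing client $u$. Call $u$ *low* if $|P(u)|\le M|Q(u)|$, and *high* otherwise. Write $S^{\rm lo}$ and $S^{\rm hi}$ for the low and high clients of a set $S$.

The nonempty sets $Q^{\rm lo}$ for $Q\in\mathcal S_2$ and $P^{\rm hi}$ for $P\in\mathcal S_1$ partition $D$. We call them *blocks*, owned by $Q$ and $P$ respectively. Each block independently chooses a uniformly random member as its *leader*. Let $\lambda(u)$ be the leader of the block of $u$, and put

$$P'(u)=P(\lambda(u)),\qquad Q'(u)=Q(\lambda(u)).$$

Note that $Q'(u)=Q(u)$ if $u$ is low, and $P'(u)=P(u)$ if $u$ is high.

Let $F$ be the bipartite multigraph on the disjoint union of $\mathcal S_1$ and $\mathcal S_2$ with one edge $P(v)Q(v)$ for every leader $v$.

**Observation 14.** *$F$ is a forest.*

*Proof.* Direct each edge away from the owner of its block. All out-degrees are at most 1, so any cycle is a directed cycle. Give $P\in\mathcal S_1$ the value $|P|$, and $Q\in\mathcal S_2$ the value $M|Q|$. The value does not increase along an edge leaving $\mathcal S_2$, and strictly decreases along an edge leaving $\mathcal S_1$. Hence there is no directed cycle. ∎

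Given $X\subseteq\mathcal S_2$, we open the clusters of $\mathcal S_2\setminus X$ and of $N(X)$, and assign clients as follows.

- If $Q(u)\notin X$, then $u$ stays in $Q(u)$.
- Otherwise $u$ *moves*. It goes to $P'(u)$ if $P'(u)\in N(X)$, and to $Q'(u)$ if not.

Since $P'(u)Q'(u)$ is an edge of $F$, the destination is always open. A low client that moves has $Q'(u)=Q(u)\in X$, so it goes to $P'(u)$. The number of open clusters is $k_2$ minus the surplus of $X$.

### 5.3 Bounding the cost

We define weights that depend on the leaders but not on $X$. For an ordered pair $(u,v)$ with $Q(u)\ne Q(v)$, consider three events:

- $E_1$: $P'(u)=P'(v)$.
- $E_2$: both clients are high, $P(u)\ne P(v)$, and $Q'(u)=Q'(v)$.
- $E_3$: $u$ is high and $Q'(u)=Q(v)$.

For $Q\in\mathcal S_2$, let

$$w(Q)=\sum_{u\in Q}\sum_{v\notin Q}d(u,v)\big(\mathbb 1[E_1]+\mathbb 1[E_2]+2\cdot\mathbb 1[E_3]\big),\qquad W=\sum_{Q\in\mathcal S_2}w(Q).$$

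**Lemma 15.** *For every $X\subseteq\mathcal S_2$, the resulting clustering costs at most $c_2+w(X)$.*

*Proof.* Pairs with $Q(u)=Q(v)$ contribute at most $c_2$. Let $u,v$ share a final cluster with $Q(u)\ne Q(v)$. They contribute $2d(u,v)$, and at least one of them moves.

If only $u$ moves, its destination is $Q(v)$. Then $E_3$ holds, and $w(Q(u))$ pays $2d(u,v)$.

If both move to a cluster of $\mathcal S_1$, then $E_1$ holds. If both move to a cluster of $\mathcal S_2$, then both are high and $Q'(u)=Q'(v)$. In that case $E_1$ holds if $P(u)=P(v)$, and $E_2$ holds otherwise. So whenever both move, $w(Q(u))$ and $w(Q(v))$ each pay $d(u,v)$. ∎

**Lemma 16.** $\mathbb E[W]\le(1+4/M)c_1+(2M+1)c_2$.

*Proof.* Let $\emptyset\ne T\subseteq S$. The triangle inequality gives $\mathsf{cost}(T)\le2|T|\,d(x,T)$ for every client $x$. Summing over $x\in S\setminus T$, as in Equation (31) of [ACG+26], we get

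$$\frac{|S|}{|T|}\mathsf{cost}(T)\le\mathsf{cost}(T)+2d(T,S\setminus T)=\mathsf{cost}(S)-\mathsf{cost}(S\setminus T).\tag{4}$$

Put $h=\sum_{Q\in\mathcal S_2}\mathsf{cost}(Q^{\rm hi})$. A leader is low or high together with its block. Using (4) and omitting empty blocks, we obtain

$$A:=\mathbb E\sum_{u\text{ low}}|P'(u)|\,d(u,\lambda(u))\le\sum_{Q\in\mathcal S_2}\frac{M|Q|}{|Q^{\rm lo}|}\mathsf{cost}(Q^{\rm lo})\le M(c_2-h),$$

$$B:=\mathbb E\sum_{u\text{ high}}|Q'(u)|\,d(u,\lambda(u))\le\sum_{P\in\mathcal S_1}\frac{|P|}{M|P^{\rm hi}|}\mathsf{cost}(P^{\rm hi})\le\frac{c_1}M .$$

*The event $E_1$.* Let $\phi(u)=\lambda(u)$ for low $u$, and $\phi(u)=u$ for high $u$. Then $P'(u)=P(\phi(u))$, and $\sum_u\Pr[\phi(u)=x]=1$ for every client $x$. When $Q(u)\ne Q(v)$, the variables $\phi(u)$ and $\phi(v)$ are independent. We use

$$d(u,v)\le d(u,\phi(u))+d(\phi(u),\phi(v))+d(\phi(v),v).$$

By independence, the middle terms contribute at most $\sum_{x,y:\,P(x)=P(y)}d(x,y)=c_1$ in expectation. Given $\phi(u)$, the expected number of $v\notin Q(u)$ with $\phi(v)\in P'(u)$ is at most $|P'(u)|$. So the first terms contribute at most $A$, and by symmetry so do the last terms. The total is at most $c_1+2A$.

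*The event $E_2$.* Here $u$ and $v$ lie in different blocks, so $\lambda(u)$ and $\lambda(v)$ are independent. Also, $\sum_{u\text{ high}}\Pr[\lambda(u)=x]$ equals 1 for high $x$ and 0 for low $x$. We repeat the previous argument with $\lambda$ in place of $\phi$ and $\mathcal S_2$ in place of $\mathcal S_1$. The middle terms contribute at most $h$, and the total is at most $h+2B$.

*The event $E_3$.* We use $d(u,v)\le d(u,\lambda(u))+d(\lambda(u),v)$ and sum over $v\in Q'(u)$. Including the factor 2, the contribution is at most

$$2B+2\sum_{Q\in\mathcal S_2}d(Q^{\rm hi},Q)\le2B+c_2+h .$$

Here we used $2d(Q^{\rm hi},Q)=\mathsf{cost}(Q)+\mathsf{cost}(Q^{\rm hi})-\mathsf{cost}(Q^{\rm lo})$.

Adding the three bounds gives

$$\mathbb E[W]\le c_1+2A+4B+c_2+2h\le\Big(1+\frac4M\Big)c_1+(2M+1)c_2-2(M-1)h .$$

Since $M\ge1$, the lemma follows. ∎

### 5.4 Proof of Theorem 5

Each term of $W$ depends on at most two leaders. By the method of conditional expectations, we can choose leaders with $W\le\mathbb E[W]$ in deterministic polynomial time.

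Apply Corollary 13 to $F$ with $\mathcal L=\mathcal S_1$, $\mathcal R=\mathcal S_2$ and $t=k_2-k$. The resulting set $X$ gives at most $k$ clusters, and Lemmas 15 and 16 give the bound (1).

Item 1 follows by taking $M=8/\varepsilon$.

For item 2, if $\alpha\ge1/4$ we return $\mathcal S_1$, which costs at most $4\cdot\mathsf{bip}$. Now let $\alpha<1/4$. With $M=1/(4\alpha)$, the bound (1) is at most

$$(2+32\alpha)\,\alpha c_1+(2+2\alpha)c_2\le(2+32\alpha)\cdot\mathsf{bip}.$$

With $M=4$, the bound (1) equals $R=(4\alpha-2\alpha^2)c_1+(1+18\alpha-9\alpha^2)c_2$. The cheaper of this solution and $\mathcal S_1$ costs at most the weighted average

$$\frac{(1-4\alpha)R+2\alpha^2c_1}{1-4\alpha+2\alpha^2}=4\cdot\mathsf{bip}-\frac{3-34\alpha+105\alpha^2-44\alpha^3}{1-4\alpha+2\alpha^2}\,c_2 .$$

The last numerator equals

$$(2-11\alpha)^2\Big(\frac34-\frac{4\alpha}{11}\Big)+\alpha\Big(\frac5{11}-\frac{7\alpha}4\Big),$$

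which is nonnegative for $0\le\alpha\le1/4$. Returning the cheapest of the three solutions proves item 2. ∎

## A Omitted Proofs

### A.1 Proof of Theorem 3

**A fractional partition.** We use the relation between min-sum and balanced $k$-median [BCR01]. For clients $u,p$ and sizes $r\in\{1,\dots,n\}$, consider the linear program

$$\min\sum_{u,p,r}r\,d(u,p)\,x_{upr}\quad\text{s.t.}\quad\sum_{p,r}x_{upr}=1,\quad\sum_ux_{upr}=r\,y_{pr},\quad0\le x_{upr}\le y_{pr},\quad\sum_{p,r}y_{pr}\le k .$$

Every cluster $C$ contains a client $p$ with $|C|\,d(p,C)\le\mathsf{cost}(C)$. So the optimal value is at most $\mathsf{opt}$.

Take an optimal solution. For $y_{pr}>0$, the vector $(x_{upr}/y_{pr})_u$ lies in $[0,1]^D$ and sums to $r$. In polynomial time we can write it as a convex combination of indicator vectors of $r$-sets $S$. Each such set has $\mathsf{cost}(S)\le2r\,d(p,S)$.

Scale these combinations by $y_{pr}$, and add weight on the empty set if needed. This gives weights $y_S\ge0$ of polynomial support with

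$$\sum_Sy_S=k,\qquad\sum_{S\ni u}y_S=1\ \text{ for all }u,\qquad\sum_Sy_S\,\mathsf{cost}(S)\le2\,\mathsf{opt}.$$

**Rounding.** Let $N=\lfloor\beta k\rfloor-k$ and $b=N/k\ge\beta-2$. Draw $N$ sets independently, each equal to $S$ with probability $y_S/k$. Every client that lies in some sample independently joins a uniformly random sample containing it.

For the remaining clients we use Theorem 1 of [ACG+26]. It gives a $k$-clustering of $D$ of expected cost at most $\rho\cdot\mathsf{opt}$, for an absolute constant $\rho$. We compute it independently and restrict it to these clients. In total we use at most $\beta k$ clusters.

A client lies in no sample with probability $(1-1/k)^N\le e^{-b}$. So the last $k$ clusters have expected cost at most $\rho e^{-b}\,\mathsf{opt}$.

Now condition on one sample being $S$, and let $u,v\in S$ be distinct. The number $X_u$ of other samples containing $u$ has the law of $X\sim\mathrm{Bin}(N-1,1/k)$, and so does $X_v$. By Cauchy–Schwarz, both clients join this sample with probability

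$$\mathbb E\frac1{(X_u+1)(X_v+1)}\le\mathbb E\frac1{(X+1)^2}\le\mathbb E\Big[\frac{X!}{(X+2)!}+\frac{3\,X!}{(X+3)!}\Big]\le\frac1{b^2}+\frac3{b^3}.$$

The last step uses the binomial identity

$$\mathbb E\frac{X!}{(X+j)!}=\frac{k^j\,(N-1)!}{(N-1+j)!}\,\Pr\big[\mathrm{Bin}(N-1+j,1/k)\ge j\big]\le b^{-j}.$$

Each sampled set has expected cost at most $2\,\mathsf{opt}/k$, and there are $bk$ samples. The total expected cost is therefore at most

$$\Big(\frac2b+\frac6{b^2}+\rho e^{-b}\Big)\mathsf{opt}\le\Big(\frac2\beta+O\Big(\frac1{\beta^2}\Big)\Big)\mathsf{opt}.\qquad∎$$
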